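# A MAXIMUM PRINCIPLE FOR NONCONVEX PROBLEMS WITH INFINITELY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Mezei [2] extended the multiplier rule of Ioffe and Tikhomirov [1] to countably many inequality constraints, with a finitely additive measure as multiplier. Both results assume convexity with respect to the control. In continuous time, with finitely many constraints, Lyapunov's theorem supplies this convexity and leads to Pontryagin's principle. With infinitely many constraints Lyapunov's theorem fails, even approximately. The nonconvex maximum principles known to us either impose compactness that restores it (Bochner integrability [3, 4], or continuous dependence on a compact parameter [5]), or treat the special families generated by an adverse control [6, 7].

Here we assume no convexity, compactness or Lyapunov property. The problem is smooth in the state and, to first order, additive in the control. The equality constraint satisfies the finite codimension hypothesis of [2]. We find one multiplier such that every short variation of the control, outside a small set of times, is ruled out by a nearby approximate multiplier. This condition is necessary and sufficient for optimality up to arbitrarily small perturbations (Theorem 1).

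For uniformly bounded integrands and finitely many equalities we deduce pointwise statements. In control problems with uniformly smooth data, Pontryagin's inequality holds on a dense set of pairs (time, control value). It also holds almost everywhere if the finitely additive integral is replaced by any of its upper sums (Theorem 2 and the Corollary). Examples show that the usual formulation is false. Theorem 3 identifies the exact obstruction to the minimum condition of [2]: the constraints may conceal a strictly convex quadratic constraint.

The idea of a multiplier that responds to the control goes back to Warga's hyperrelaxed adverse controls [6]. His conditions use the special structure of his problem and are not contained in ours.

Let $X$ and $Y$ be real Banach spaces, $\mu$ the Lebesgue measure on $[0,1]$, and $W$ a separable metric space. Given sets $W(t)\subset W$, let $U$ consist of the measurable functions with $u(t)\in W(t)$ almost everywhere, identified modulo null sets. With $d(u,v):=\mu\{u\ne v\}$ the space $U$ is complete [8]. We give $X\times U$ the sum metric. The space $Z:=l^\infty(\mathbf N_0)\times Y$ carries the maximum norm, and the elements of $Z^*$ are written $q=(\lambda,y^*)$.

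For a mapping $G=(f,F):X\times U\to Z$, the problem is

$$f_0(x,u)\to\inf,\qquad F(x,u)=0,\qquad f_i(x,u)\le0\quad(i\in\mathbf N).\tag{1}$$

Fix $(x_*,u_*)\in X\times U$, and put $S(u):=\{u\ne u_*\}$ and $|u|:=\mu(S(u))$. The control $v_E$ equals $v$ on $E$ and $u_*$ elsewhere. If $S(u)$ and $S(v)$ are disjoint, $u\oplus v$ equals $u$ on $S(u)$ and $v$ elsewhere. We call (1) *smooth-additive* at $(x_*,u_*)$ under the following conditions.

A) The point $(x_*,u_*)$ is admissible, and $f_0$ is normalized by $f_0(x_*,u_*)=0$.

B) There is a representation

$$G(x,u)=G(x_*,u_*)+D(x-x_*)+m(u)+R(x,u),$$

where $D=(D_f,D_F):X\to Z$ is bounded and linear, $R(x_*,u_*)=0$, and the Lipschitz constant of $R$ on the ball of radius $r$ about $(x_*,u_*)$ tends to zero with $r$.

C) The mapping $m:U\to Z$ is continuous, and $m(u\oplus v)=m(u)+m(v)$ whenever $S(u)\cap S(v)=\emptyset$.

Local minima are understood in the metric of $X\times U$, which demands less than [2]. We call $(x_*,u_*)$ an *almost local minimum point* if, for every $\varepsilon>0$, it becomes an admissible local minimum point after two changes:

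- the controls are required to equal $u_*$ on some set of measure less than $\varepsilon$;
- $G$ is replaced by $G+P$, for some $\varepsilon$-Lipschitz mapping $P$ with $\|P(x_*,u_*)\|\le\varepsilon$.

Every local minimum point has this property. The notion is in the spirit of Kruger's approximate stationarity [9].

Put $I_\varepsilon:=\{i\in\mathbf N_0\mid f_i(x_*,u_*)\ge-\varepsilon\}$ and

$$M_\varepsilon:=\{q\in Z^*\mid \lambda\ge0,\ \lambda(\mathbf N_0\setminus I_\varepsilon)=0,\ \|q\|\le1,\ \|D^*q\|\le\varepsilon\},\qquad M:=\bigcap_{\varepsilon>0}M_\varepsilon .$$

Thus $M$ consists of the multipliers of norm at most one that satisfy stationarity in $x$ and complementary slackness. If $R(x_*,\cdot)=0$, then $\langle q,m(u)\rangle$ is the increment in $u$ of the Lagrange function $\langle q,G(x_*,u)\rangle$. The classical minimum condition for $p\in M$ therefore reads

$$\langle p,m(u)\rangle\ge0\qquad(u\in U).\tag{2}$$

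**Theorem 1** *(general maximum principle). Assume that*

*a) problem (1) is smooth-additive at $(x_*,u_*)$,*

*b) $D_F$ has closed range of finite codimension.*

*Then $(x_*,u_*)$ is an almost local minimum point if and only if there is a nonzero $p\in M$ with the following property. For every weak\* neighbourhood $V$ of $p$ and every $\varepsilon>0$ there are $\delta>0$ and a set $N$ with $\mu(N)<\varepsilon$ such that, whenever $|u|<\delta$ and $S(u)\cap N=\emptyset$,*

$$\langle q,m(u)\rangle\ge-\varepsilon|u|\qquad\text{for some }q\in V\cap M_\varepsilon.\tag{3}$$

*In particular, such a $p$ exists at every local minimum point.*

**Proof.** *Necessity.* We apply Ekeland's principle to a penalty function that is smooth in finitely many prescribed directions.

*Step 1.* Fix $0<\varepsilon<1$ and a finite set $\mathcal Z\subset Z$. We construct $N$ and $\delta$, with $\mu(N)<\varepsilon$, and for every $u$ with $|u|<\delta$ and $S(u)\cap N=\emptyset$ an element $q_u\in M_\varepsilon$, such that

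$$\langle q_u,m(u)\rangle\ge-\varepsilon|u|,\qquad \|q_u\|\ge\tfrac14,\qquad |\langle q_u-q_{u_*},z\rangle|\le\varepsilon\quad(z\in\mathcal Z).\tag{4}$$

Choose $\beta>0$ with $\beta\sum_{z\in\mathcal Z}\|z\|^2\le3$, and define a norm on $Z^*$ by

$$\|q\|_\circ^2:=\|q\|^2+\beta\sum_{z\in\mathcal Z}\langle q,z\rangle^2 .$$

Then $\|q\|\le\|q\|_\circ\le2\|q\|$. The set

$$Q:=\{q\mid\lambda\ge0,\ \lambda(\mathbf N_0\setminus I_\varepsilon)=0,\ \|q\|_\circ\le1\}$$

is convex and weak\* compact. Its support function $\Theta(z):=\max_{q\in Q}\langle q,z\rangle$ is nonnegative and 1-Lipschitz. It vanishes exactly when the $Y$-component of $z$ is zero and $z_i\le0$ for all $i\in I_\varepsilon$.

Put $\eta:=\varepsilon/4$. Take a set $N_0$ and a mapping $P$ from the definition of an almost local minimum, with tolerance $\eta$. We may assume that the zeroth coordinate of $P(x_*,u_*)$ vanishes. Write $\tilde G:=G+P$ and $U_0:=\{u\mid S(u)\cap N_0=\emptyset\}$.

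Choose $0<r<\eta$ so small that the following hold on the closed ball $\mathcal B\subset X\times U_0$ of radius $3r$ about $(x_*,u_*)$:

- $R$ is $\eta$-Lipschitz;
- $(x_*,u_*)$ is a minimum point of the perturbed problem;
- the perturbed inequalities with $i\notin I_\varepsilon$ are satisfied.

The last requirement can be met because $\tilde G$ is norm continuous and these coordinates are below $-\varepsilon+\eta$ at the centre.

Let $e_0\in Z$ be the zeroth unit vector, and put $J:=\Theta(\tilde G+\eta re_0)$. This function is continuous on $\mathcal B$, and $J(x_*,u_*)\le\eta r$. It is strictly positive, since a zero would be an admissible point of cost at most $-\eta r$. Ekeland's principle [8] gives a point $(\bar x,\bar u)$ within distance $r$ of $(x_*,u_*)$ such that

$$J(x,u)\ge J(\bar x,\bar u)-\eta\big(\|x-\bar x\|+d(u,\bar u)\big)\qquad\text{on }\mathcal B.$$

Set

$$N:=N_0\cup S(\bar u),\qquad \bar z:=\tilde G(\bar x,\bar u)+\eta re_0,\qquad \theta:=\Theta(\bar z)>0.$$

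Then $\mu(N)<\varepsilon$.

Let $S(u)\cap N=\emptyset$, $|u|\le r$ and $\|\xi\|\le r$. The point $(\bar x+\xi,\bar u\oplus u)$ lies in $\mathcal B$. Since $m$ is additive and $R+P$ is $2\eta$-Lipschitz,

$$\Theta\big(\bar z+D\xi+m(u)\big)+3\eta\|\xi\|\ge\theta-3\eta|u| .$$

The expression $\langle q,\bar z+D\xi+m(u)\rangle+3\eta\|\xi\|$ is affine and weak\* continuous in $q\in Q$, and convex and continuous in $\xi$. By the minimax theorem [10], a single $q_u\in Q$ satisfies the last lower bound for all $\|\xi\|\le r$. Taking the infimum over $\xi$, we get

$$\langle q_u,m(u)\rangle+3\eta|u|\ \ge\ \big(\theta-\langle q_u,\bar z\rangle\big)+r\big(\|D^*q_u\|-3\eta\big)^+.\tag{5}$$

Both terms on the right are nonnegative, which proves the first relation in (4).

For $|u|<\delta\le r$, the left side of (5) is at most

$$\omega:=\sup_{|v|<\delta}\big(\|m(v)\|+3\eta|v|\big),$$

and $\omega\to0$ as $\delta\to0$. Take $\delta$ so small that $\omega\le\min(\eta r,\theta/2)$. Then $\|D^*q_u\|\le4\eta$, so $q_u\in M_\varepsilon$. Moreover $\langle q_u,\bar z\rangle\ge\theta-\omega$.

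By homogeneity, $\langle q,\bar z\rangle\le\theta\|q\|_\circ$ on $Q$. Hence both $q_u$ and $(q_u+q_{u_*})/2$ have $\circ$-norm at least $1-\omega/\theta$. This gives $\|q_u\|\ge1/4$. The convexity of $\|\cdot\|^2$ and the parallelogram identity give

$$\frac\beta4\sum_{z\in\mathcal Z}\langle q_u-q_{u_*},z\rangle^2\le\frac{\|q_u\|_\circ^2+\|q_{u_*}\|_\circ^2}{2}-\Big\|\frac{q_u+q_{u_*}}2\Big\|_\circ^2\le\frac{2\omega}{\theta}.$$

A further decrease of $\delta$ completes the proof of (4).

*Step 2.* Denote the element $q_{u_*}$ of Step 1 by $p_{\mathcal Z,\varepsilon}$. These elements form a bounded net as $\mathcal Z$ increases and $\varepsilon$ decreases. Let $p$ be a weak\* cluster point. The sets $M_\varepsilon$ are nested and weak\* closed, so $p\in M$.

That $p\ne0$ follows by the usual finite codimension argument [4]. Let $Y_1$ be a finite-dimensional complement of the range of $D_F$. By the open mapping theorem there is a constant $C$ with

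$$\|y^*\|\le C\big(\|D_F^*y^*\|+\|y^*|_{Y_1}\|\big)\qquad(y^*\in Y^*).$$

Suppose that a subnet converges weak\* to zero. Along it, $\|\lambda\|=\lambda(\mathbf N_0)\to0$ and $\|y^*|_{Y_1}\|\to0$. Also $\|D_F^*y^*\|\le\varepsilon+\|D\|\,\|\lambda\|\to0$. The subnet then converges to zero in norm, contrary to (4).

*Step 3.* Let $V$ and $\varepsilon$ be given. Choose a finite set $\mathcal Z_0$ and $0<\gamma\le\varepsilon$ such that $V$ contains every $q$ with $|\langle q-p,z\rangle|\le2\gamma$ for $z\in\mathcal Z_0$. There are $\mathcal Z\supset\mathcal Z_0$ and $\varepsilon'\le\gamma$ with $|\langle p_{\mathcal Z,\varepsilon'}-p,z\rangle|\le\gamma$ on $\mathcal Z_0$. By (4), all the corresponding $q_u$ belong to $V\cap M_\varepsilon$ and satisfy (3).

*Sufficiency.* Choose a unit vector $z\in Z$ and $0<c<1$ with $\langle p,z\rangle>c$. Given $\varepsilon>0$, put $\eta:=c\varepsilon/3$. Take $N$ and $\delta$ for the neighbourhood $V:=\{q\mid\langle q,z\rangle>c\}$ and the tolerance $\eta$.

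Let $b\in Z$ have the coordinates $-f_i(x_*,u_*)$ for $i\in I_\eta$, and all other components zero. Define

$$\rho:=\|x-x_*\|+|u|,\qquad P(x,u):=b+\varepsilon\rho z .$$

This perturbation has the required size, and $(x_*,u_*)$ remains admissible with cost zero.

Let $S(u)\cap N=\emptyset$, let $\rho>0$ be small, and take $q\in V\cap M_\eta$ from (3). Since $\langle q,G(x_*,u_*)+b\rangle=0$ and $\|R(x,u)\|\le\eta\rho$,

$$\langle q,(G+P)(x,u)\rangle\ge-\eta\|x-x_*\|-\eta|u|-\eta\rho+c\varepsilon\rho=\eta\rho>0 .$$

At an admissible point of nonpositive cost the left side would be nonpositive. Thus $(x_*,u_*)$ is a strict local minimum point of the perturbed problem. □

We turn to pointwise statements. From now on, assume in addition that

$$Y=\mathbf R^k,\qquad \|m(u)\|\le K|u|\quad(u\in U).\tag{6}$$

Hypothesis b) is then automatic. We give $\mathbf R^k$ the maximum norm and number its coordinates by $i=-k,\dots,-1$. For $v\in U$, each set function $E\mapsto m_i(v_E)$ is additive and bounded in absolute value by $K\mu(E)$. Hence

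$$m_i(v_E)=\int_Ea_i^v\,d\mu\qquad(i\ge-k).$$

Fix representatives with $|a_i^v|\le K$ everywhere, and put $a^v(t):=(a_i^v(t))_{i\ge-k}\in Z$. The number $\langle q,a^v(t)\rangle$ is the increment of the Hamiltonian when $u_*(t)$ is replaced by $v(t)$. For finitely additive $\lambda$ it need not be measurable in $t$.

**Theorem 2** *(pointwise principle). Let (1) be smooth-additive at an almost local minimum point, let (6) hold, and let $X$ be separable. Fix $v_1,v_2,\ldots\in U$. Then for almost every sequence $(t_j)\in[0,1]^{\mathbf N}$ there is a nonzero $q\in M$ such that*

$$\langle q,a^{v_j}(t_j)\rangle\ge0\qquad\text{for all }j\in\mathbf N.\tag{7}$$

**Proof.** We test the family on almost all finite sets of points, as in Talagrand's theory of stable sets [11]. Take $p$ from Theorem 1 and put $Q_0:=\{q\mid\lambda\ge0,\ \|q\|\le1\}$. Let $z_1,z_2,\ldots\in Z$ include a dense subset of $DX$, the indicators of the sets $\mathbf N_0\setminus I_{1/l}$ $(l\in\mathbf N)$, and a vector on which $p$ does not vanish. Every $q\in Q_0$ that agrees with $p$ on these vectors is a nonzero element of $M$.

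Let $N_l$ be the exceptional set of Theorem 1 for the tolerance $2^{-l}$ and the neighbourhood

$$V_l:=\{q\mid|\langle q-p,z_s\rangle|<2^{-l}\text{ for }s\le l\}.$$

By the separation theorem, the finitely supported elements with rational coordinates are weak\* dense in $Q_0$. Those lying in $V_l$ therefore form a countable dense subset $C_l$ of $V_l\cap Q_0$. Its elements commute with integration in $t$.

Let $\alpha_1,\dots,\alpha_n$ be positive rationals with sum one. We claim that

$$\sup_{q\in C_l}\sum_{j=1}^n\alpha_j\langle q,a^{v_j}(t_j)\rangle\ge-2^{1-l}\tag{8}$$

for almost all $(t_1,\dots,t_n)\in([0,1]\setminus N_l)^n$.

Otherwise the set $B$ of violating points in this product has a density point with distinct coordinates in $]0,1[$. Centre at these coordinates intervals $\Delta_j$ of lengths $\alpha_j\tau$. As $\tau\to0$, the proportion of the box $\prod\Delta_j$ occupied by $B$ tends to one. In particular, $\mu(\Delta_j\cap N_l)=o(\tau)$.

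Let $u$ equal $v_j$ on $\Delta_j\setminus N_l$ and $u_*$ elsewhere, so that $|u|\le\tau$. For $q\in C_l$, the number $\langle q,m(u)\rangle/\tau$ differs by $o(1)$ from the mean over the box of the sum in (8). Consequently

$$\langle q,m(u)\rangle\le\big(-2^{1-l}+o(1)\big)\tau$$

uniformly in $q\in C_l$. By density this holds on $V_l\cap Q_0$, contradicting (3). The claim follows.

By the Borel–Cantelli lemma and the claim, almost every sequence $(t_j)$ has two properties. Each $t_j$ lies in only finitely many $N_l$, and (8) holds for all $n$, $l$ and rational weights whenever $t_1,\dots,t_n\notin N_l$. Fix such a sequence and an $n$. For large $l$, inequality (8) extends by continuity to all nonnegative weights with sum one. The minimax theorem then gives a $q$ in the weak\* closure of $V_l\cap Q_0$ with

$$\langle q,a^{v_j}(t_j)\rangle\ge-2^{1-l}\qquad(j\le n).$$

Take weak\* cluster points, first as $l\to\infty$ and then as $n\to\infty$. The resulting $q\in Q_0$ satisfies (7) and agrees with $p$ on every $z_s$. □

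We next determine when (3) implies the classical condition (2). Call a bounded sequence $(c_i)_{i\ge1}$ in $L^\infty[0,1]$ *curved* if there are a set $A$ of positive measure, a function $g\in L^2$ and a number $\kappa>0$ such that

$$\sup_{i\ge1}\int c_ih\,d\mu\ \ge\ \int gh\,d\mu+\kappa\int h^2d\mu\qquad\text{whenever }|h|\le1_A.\tag{9}$$

Otherwise call it *flat*. A sequence with finitely many distinct terms is flat, because a nonzero $h$ can be chosen orthogonal to these terms and to $g$.

Let $\Pi_n$ denote averaging over $n$ equal subintervals of $[0,1]$. Let $\mathcal N(n,\gamma)$ be the least number of $L^1$-balls of radius $\gamma$ that cover $\{\Pi_nc_i\mid i\ge1\}$.

**Theorem 3** *(the obstruction to the classical principle).*

*a) Let (1) be smooth-additive at an almost local minimum point, let (6) hold, and take $p$ from Theorem 1. Let $v\in U$, and let $(c_i)_{i\ge-k}$ be bounded in $L^\infty$, with $c_i=a_i^v$ for $i<0$ and $c_i\ge a_i^v$ for $i\ge0$. If $(c_i)_{i\ge1}$ is flat, then*

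$$\Big\langle p,\Big(\int_Bc_i\,d\mu\Big)_{i\ge-k}\Big\rangle\ge0\qquad\text{for every measurable }B.\tag{10}$$

*In particular, (2) holds if all the sequences $(a_i^v)_{i\ge1}$ are flat.*

*b) For every curved sequence $(c_i)_{i\ge1}$ there is a smooth-additive problem satisfying (6), with $X=\mathbf R$, $Y=\{0\}$, $W=\{0,1\}$ and $m_i(u)=\int c_iu\,d\mu$ for $i\ge1$, in which $(0,0)$ is a local minimum point but no nonzero $p\in M$ satisfies (2).*

*c) A bounded sequence is flat if $\liminf_n n^{-1}\log\mathcal N(n,\gamma)=0$ for every $\gamma>0$.*

The proof uses a one-sided Lyapunov theorem. Its conclusion is a one-sided form of narrowness of an operator (see [12]). The argument is a variational counterpart of the extreme point method used in [13].

**Lemma.** *Let $(c_i)_{i\ge1}$ be flat, let $0\le\chi_0\le1_B$ be measurable, let $b_1,\dots,b_n\in L^\infty$, and let $\gamma>0$. There is a set $E\subset B$ with*

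$$\sup_{i\ge1}\int c_i(1_E-\chi_0)\,d\mu\le\gamma,\qquad\Big|\int b_j(1_E-\chi_0)\,d\mu\Big|\le\gamma\quad(j\le n).$$

**Proof.** Put $\Phi(h):=\sup_{i\ge1}\int c_ih\,d\mu$, $C:=\sup_i\|c_i\|_\infty$ and $L:=(\gamma+C)/\gamma^2$. On the set $\{\chi\in L^2\mid0\le\chi\le1_B\}$ consider

$$J(\chi):=\Phi(\chi-\chi_0)+L\sum_j\Big(\int b_j(\chi-\chi_0)\,d\mu\Big)^2+\frac\gamma2\int\chi(1-\chi)\,d\mu .$$

By Stegall's principle [14], a bounded continuous function on a nonempty closed bounded convex subset of a Hilbert space attains its minimum after the addition of a suitable linear functional of arbitrarily small norm. Let $\bar\chi$ minimize $J+\langle e,\cdot\rangle$, where $\|e\|_2\le\gamma/2$. Comparison with $\chi_0$ gives $J(\bar\chi)\le\gamma$. Since $\Phi(\bar\chi-\chi_0)\ge-C$, both required estimates hold with $\bar\chi$ in place of $1_E$.

Suppose that $\bar\chi$ is not an indicator. Then $\eta\le\bar\chi\le1-\eta$ on a set $A$ of positive measure, for some $\eta>0$. Shrink $A$ so that $L\mu(A)\sum_j\|b_j\|_\infty^2\le\gamma/4$. For $|h|\le1_A$, compare $\bar\chi$ with $\bar\chi+\eta h$. The sublinearity of $\Phi$ and the Cauchy–Schwarz inequality yield

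$$0\le\eta\,\Phi(h)-\eta\int gh\,d\mu-\frac{\gamma\eta^2}4\int h^2d\mu,$$

where $g\in L^2$ collects the linear terms and does not depend on $h$. This is (9), contrary to flatness. □

**Proof of Theorem 3.** a) Put $z:=(\int_Bc_i\,d\mu)_{i\ge-k}$ and $C:=\sup_i\|c_i\|_\infty$. Suppose that $\langle p,z\rangle<-\beta<0$. Take $N$ and $\delta$ from Theorem 1 for

$$V:=\{q\mid\langle q,z\rangle<-\beta\},\qquad0<\varepsilon<\min\big(1,\beta/(C+3)\big).$$

Let $0<\tau<\min(1,\delta/2)$. Apply the Lemma on $B\setminus N$, with $\chi_0=\tau1_{B\setminus N}$, $\gamma=\varepsilon\tau$ and the functions $1,c_{-k},\dots,c_0$ as the $b_j$. The resulting set $E$ has $\mu(E)\le2\tau<\delta$, and

$$m_i(v_E)-\tau z_i\le(C+1)\varepsilon\tau\quad(i\ge0),\qquad|m_i(v_E)-\tau z_i|\le(C+1)\varepsilon\tau\quad(i<0).$$

For every $q\in V\cap M_\varepsilon$ it follows that

$$\langle q,m(v_E)\rangle\le\tau\big(-\beta+(C+1)\varepsilon\big)<-2\varepsilon\tau\le-\varepsilon|v_E|.$$

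This contradicts (3).

b) Take $A$, $g$, $\kappa$ from (9). That inequality implies $|g|\le\sup_i\|c_i\|_\infty$ almost everywhere on $A$. Let the controls be the indicators of subsets of $A$. With $h:=u-x1_A$ and $\beta:=\kappa\mu(A)/8$, define

$$f_0(x,u):=\beta x-\int gh\,d\mu-\frac\kappa4\int u\,d\mu,\qquad f_i(x,u):=\int c_ih\,d\mu-\beta x\quad(i\ge1).$$

Conditions A)–C) and (6) hold at $(0,0)$, with $R=0$. For $|x|\le1/4$,

$$\int h^2d\mu=(1-2x)\int u\,d\mu+x^2\mu(A)\ge\frac12\int u\,d\mu .$$

Applying (9) to $h/2$, we obtain $f_0+\sup_{i\ge1}f_i\ge0$. Hence $(0,0)$ is a local minimum point.

On the other hand, every coordinate of $G(1,1_A)$ equals $-\beta$. For a nonzero $p\in M$ we have $D^*p=0$, and therefore

$$\langle p,m(1_A)\rangle=\langle p,G(1,1_A)\rangle=-\beta\|p\|<0 .$$

c) Suppose that (9) holds, and let $\Phi$ and $C$ be as in the Lemma. Let $s$ take independent, equally likely values $\pm1$ on the $n$ subintervals. Averaging (9) gives $\mathbf E\,\Phi(s1_A)\ge\kappa\mu(A)$. Since $\Pi_n1_A\to1_A$ in $L^1$,

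$$\mathbf E\,\Phi(s\,\Pi_n1_A)\ge\kappa\mu(A)-o(1).$$

In the last expression each $c_i$ may be replaced by $\Pi_nc_i$. Among these functions choose a $2\gamma$-net with at most $\mathcal N(n,\gamma)$ members. Each member, integrated against $s\,\Pi_n1_A$, gives a sum of $n$ random signs with coefficients at most $C/n$ in absolute value. The standard bound for the expected maximum of such sums gives

$$\kappa\mu(A)-o(1)\le2\gamma+C\sqrt{2n^{-1}\log\mathcal N(n,\gamma)} .$$

For $\gamma=\kappa\mu(A)/4$ this contradicts the hypothesis. □

For every bounded sequence, $\mathcal N(n,\gamma)$ grows at most exponentially in $n$. Thus, under (6), condition (2) can fail only for families with this largest order of growth. Relative compactness in $L^1$ makes $\mathcal N(n,\gamma)$ bounded in $n$. For the functions $\cos\omega_it$, with arbitrary frequencies, the growth is at most linear.

We apply the results to a control problem. Let $W$ be a Polish space and $W(t)=W$. One control drives the systems

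$$\dot x_i=\varphi_i(t,x_i,u),\qquad x_i(0)=x_i^0\in\mathbf R^n\qquad(i\ge-k),$$

and the problem is

$$\ell_0(x_0(1))\to\inf,\qquad\ell_i(x_i(1))=0\quad(i<0),\qquad\ell_i(x_i(1))\le0\quad(i\ge1).\tag{11}$$

This form includes integral constraints, state constraints imposed at the rational times, and constraints for countably many scenarios. We assume that:

- the $\varphi_i$ are Borel, and $\varphi_i$ and $\ell_i$ are continuously differentiable in $x$;
- $\varphi_i$, $\partial_x\varphi_i$, $\nabla\ell_i$ and $\ell_i(x_i^0)$ are bounded by one constant;
- $\partial_x\varphi_i$ and $\nabla\ell_i$ have a modulus of continuity in $x$ independent of $i$, $t$ and the control value.

Nothing else is assumed about the dependence on $i$. Let $x_i$ now denote the trajectories of a Borel control $u_*$, and define

$$\dot\psi_i=-\partial_x\varphi_i(t,x_i,u_*)^{\mathsf T}\psi_i,\qquad\psi_i(1)=\nabla\ell_i(x_i(1)),$$

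$$H_i(t,w):=\big\langle\psi_i(t),\varphi_i(t,x_i(t),w)-\varphi_i(t,x_i(t),u_*(t))\big\rangle .$$

A *multiplier* of (11) is a nonzero pair $(\lambda,y)$, where $y\in\mathbf R^k$ and $\lambda\ge0$ is a finite, finitely additive measure on $\mathbf N_0$ with $\int_{\mathbf N}\ell_i(x_i(1))\,d\lambda(i)=0$.

**Corollary** *(Pontryagin's principle with countably many constraints). Under these assumptions, let $u_*$ be a local minimum point of (11) in the metric $d$.*

*a) For some multiplier, the inequality*

$$\int_{\mathbf N_0}H_i(t,w)\,d\lambda(i)+\sum_{i<0}y_iH_i(t,w)\ge0\tag{12}$$

*holds on a dense subset of $[0,1]\times W$.*

*b) For some multiplier, every finite partition $\mathcal P$ of $\mathbf N_0$ into nonempty sets satisfies*

$$\sum_{I\in\mathcal P}\lambda(I)\sup_{i\in I}H_i(t,w)+\sum_{i<0}y_iH_i(t,w)\ge0\tag{13}$$

*for almost every $t$ and all $w\in W$. The null set may depend on $\mathcal P$.*

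**Proof.** Let $x_i^u$ be the trajectories of a control $u$. Take

$$X:=\{0\},\qquad G_i(u):=\ell_i(x_i^u(1)),\qquad m_i(u):=\int_0^1H_i(t,u(t))\,dt,$$

subtracting a constant from $G_0$. Conditions A), C) and (6) are clear.

To verify B), let $u,u'\in U$. Gronwall's inequality gives $\|x_i^{u'}-x_i^u\|_\infty\le C\,d(u,u')$, with $C$ independent of $i$. Let $A_i(t)$ be the mean of $\partial_x\varphi_i(t,\cdot,u'(t))$ over the segment from $x_i^u(t)$ to $x_i^{u'}(t)$. Let $\bar\psi_i$ solve $\dot{\bar\psi}_i=-A_i^{\mathsf T}\bar\psi_i$, with terminal value the mean of $\nabla\ell_i$ over the segment at $t=1$. Differentiating $\langle\bar\psi_i,x_i^{u'}-x_i^u\rangle$, we find

$$G_i(u')-G_i(u)=\int_{\{u\ne u'\}}\big\langle\bar\psi_i,\varphi_i(t,x_i^u,u')-\varphi_i(t,x_i^u,u)\big\rangle\,dt .$$

As $u,u'\to u_*$, we have $A_i\to\partial_x\varphi_i(\cdot,x_i,u_*)$ in $L^1$, uniformly in $i$. Hence $\bar\psi_i\to\psi_i$ and $x_i^u\to x_i$ uniformly in $t$ and $i$. The last integral is therefore $m_i(u')-m_i(u)+o(1)\,d(u,u')$, uniformly in $i$. This proves B), and we may take $a_i^v(t)=H_i(t,v(t))$.

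For a), apply Theorem 2 to constant controls $v_j\equiv w_j$, where each point of a countable dense subset of $W$ occurs infinitely often among the $w_j$. For almost every $(t_j)$, the pairs $(t_j,w_j)$ are dense.

For b), take $p$ from Theorem 1. Given $\mathcal P$ and $v$, put $c_i:=\sup_{j\in I}a_j^v$ for $i\in I\in\mathcal P$. This sequence has finitely many distinct terms, so (10) gives (13) almost everywhere with $w=v(t)$. The set of pairs $(t,w)$ violating (13) is Borel. If its projection on $[0,1]$ had positive measure, the Jankov–von Neumann selection theorem would give a measurable $v$ violating (13) on that projection, which is impossible. □

We close with two examples showing that these statements cannot be put in the usual form. In both, $u$ enters through integrals only, and $(B_i)_{i\ge1}$ enumerates the finite unions of intervals with rational endpoints.

**Example 1.** Let $W=\{0,1,2\}$ and $\varphi_i(t,0)=0$. For $i\ge1$, let the pair $(\varphi_i(t,1),\varphi_i(t,2))$ equal $(1,-2)$ on $B_i$ and $(-2,1)$ elsewhere. Minimize $-\mu\{u\ne0\}$ subject to

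$$\int_0^1\varphi_i(t,u(t))\,dt\le\tfrac12\qquad(i\ge1).$$

Approximating $\{u=1\}$ by the sets $B_i$, we see that the supremum of these integrals is $\mu\{u\ne0\}$. Hence $u_*=1_{[0,1/2]}$ is globally optimal, and $u=0$ satisfies the constraints with a uniform margin.

For $t>1/2$ we have $H_i(t,1)+H_i(t,2)\le-1$ for all $i\ge0$. Every multiplier therefore violates (12), at every such $t$, for $w=1$ or $w=2$. Integrating the same bound over $]1/2,1]$ shows that (2) fails as well. Thus one cannot require $q=p$ in (3), and the null set in (13) cannot be chosen independently of the partition.

**Example 2.** Let $W=\{0,1\}$. For $0\le t<1/2$, let the pair $(c_i(t),c_i(t+1/2))$ equal $(3,-2)$ if $t\in B_i$ and $(-3,1)$ otherwise. Minimize $-\int u\,d\mu$ subject to $\int c_iu\,d\mu\le0$ for $i\ge1$.

Approximating $\{t<1/2\mid u(t)=1\}$ by the $B_i$, we get $\sup_i\int c_iu\,d\mu\ge\frac12\int u\,d\mu$. Hence $u_*=0$ is optimal. But $H_i(t,1)+2H_i(t+1/2,1)\le-1$ for all $i\ge0$. Every multiplier violates (12) at one point of each pair $t$, $t+1/2$. So even for one fixed competing control, the almost every sequence of times in Theorem 2 cannot be replaced by almost every time with a single multiplier.
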